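# Optimal Regret for Every Demand Curve in Feature-based Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feature-based dynamic pricing, a valuation is a linear function of $d$ features plus noise, and the seller sees only whether her price is accepted. Xu and Wang (2021) obtained $O(d\log T)$ regret when the noise distribution is known, smooth and strictly log-concave. We determine the minimax regret for *every* known distribution $F$ with exponential tails, with no assumption on shape or smoothness. Up to logarithmic factors and an additive $d$, it equals $d\,\mathcal C_F(T/d)$ for an explicit one-dimensional quantity $\mathcal C_F$. Thus pricing with $d$ adversarial features is as hard as solving $d$ separate problems without features. Any atom in $F$ gives polylogarithmic regret, a mixture of two Gaussians can force $\sqrt{dT}$, and every exponent of $T$ between $0$ and $1/2$ occurs. The upper bound comes from a one-bit filter whose error satisfies a dimension-free Poincaré inequality.

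**Keywords:** dynamic pricing, online learning, minimax regret, adversarial features, Poincaré inequality.

## 1 Introduction

Kleinberg and Leighton (2003) asked how much a seller gains by knowing her demand curve. When every product is different, she may know the shape of the curve and still have to learn how features shift it. This leads to the following problem.

> **Feature-based pricing with a known noise distribution $F$.** In round $t=1,\dots,T$:
> 1. The seller sees $x_t\in\mathbb R^d$ and posts a price $v_t$.
> 2. The customer's hidden valuation is $x_t^\top\theta^*+N_t$, with $N_t\sim F$.
> 3. The seller observes $y_t=\mathbb 1\{v_t\le x_t^\top\theta^*+N_t\}$ and earns $v_ty_t$.

Javanmard and Nazerzadeh (2019) and Xu and Wang (2021) proved logarithmic regret in this model. Under their assumptions, the revenue lost by a greedy price is at most a constant times the information it collects. This property can fail when customers form two segments or cluster at a few valuations. The seller may then have to buy information at prices far from the optimum. We determine what this costs for each $F$.

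**Summary of Results.**

1. The minimax regret is $d\,\mathcal C_F(T/d)$, up to logarithmic factors and an additive $d$ (Theorem 4). The constants depend on $F$ only through a tail bound. The lower bound already holds for i.i.d. features.
2. One algorithm, Layered Filter Pricing (LFP), attains this rate on every feature sequence fixed in advance. It takes polynomial time, apart from one-dimensional computations on $F$. Features chosen adaptively cost at most another factor $d$ (Theorem 9).
3. Evaluating $\mathcal C_F$ gives the rates in Table 1. In particular, discrete noise, which Xu and Wang (2021) left open, allows $\tilde O(d)$ regret. For smooth densities we find the exact condition for polylogarithmic regret.

## 2 Related Works

**Table 1.** Regret with known noise. The new rates omit logarithms, an additive $d$ and, in the last four rows, constants depending on $F$.

| Noise | Work | Regret |
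|---|---|---|
| None | Liu et al. (2021) | $O(\log\log T)$ for fixed $d$ |
| Sub-Gaussian | Cohen et al. (2020) | $\tilde O(T^{2/3})$ for fixed $d$ |
| Smooth, strictly log-concave | Xu and Wang (2021) | $O(d\log T)$ |
| **Any $F$ with exponential tails** | Theorem 4 | $d\,\mathcal C_F(T/d)$, tight |
| $F$ has an atom | Theorem 11 | at most $d$ |
| A cusp of order $\alpha\in(0,1]$ | Theorem 11 | $d\,(T/d)^{\alpha/(1+\alpha)}$, tight |
| Lipschitz density | Theorem 12 | $T\,\omega(\sqrt{d/T})$, tight |
| Lipschitz density, tied optimal prices | Theorem 12 | $\sqrt{dT}$, tight |

Here $\omega$ is the second modulus of smoothness of the optimal revenue.

**Feature-based Dynamic Pricing.** The closest works are Javanmard and Nazerzadeh (2019) and Xu and Wang (2021), whose model we use. Much later work treats unknown noise and studies the worst case over a class of distributions (Xu and Wang, 2022, 2026; Tullii et al., 2024; Gong et al., 2026). Those results do not identify the regret for a given known $F$.

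**Lower Bounds and Classifications.** Broder and Rusmevichientong (2012) separate logarithmic from square-root regret in smooth parametric models. Cesa-Bianchi et al. (2019) study unknown discrete valuations. Comparing loss with information is the idea behind the information ratio (Russo and Van Roy, 2016) and the decision-estimation coefficient (Foster et al., 2021). Our $\mathcal C_F$ is a quantity of this kind. It involves one interval and one price, and it yields matching bounds in both $d$ and $T$.

**Estimation from Binary Feedback.** Our filter resembles the sign-of-innovations Kalman filter (Ribeiro et al., 2006). We use translation invariance as in Pitman (1939), simulate means as in ensemble filtering (Evensen, 1994), and obtain independence through the layers of Auer (2002). Confidence ellipsoids lose a factor $\sqrt d$ in width, and pointwise bounds for maximum likelihood require a dimension-dependent burn-in (Jun et al., 2021). Lemma 7 avoids both costs.

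## 3 Problem Setup

**Symbols and Notations.** Write $u_t=x_t^\top\theta^*$ and $S(z)=\mathbb P(N\ge z)$. The expected revenue, optimal revenue and loss are
$$g(v,u)=vS(v-u),\qquad R(u)=\max_v g(v,u),\qquad \Delta(v,u)=R(u)-g(v,u).$$
Let $J(u)\ge0$ be a maximizing price. It exists by upper semicontinuity and Assumption 1 below. Since $R(u)=\max_z(u+z)S(z)$, the function $R$ is convex, nondecreasing and 1-Lipschitz.

**Summary of Assumptions.**

**Assumption 1 (Known noise).** The $N_t$ are i.i.d. with known law $F$. For a known $B\ge1$, we have $\mathbb P(|N|\ge s)\le2e^{-s/B}$ for all $s\ge0$.

**Assumption 2 (Bounded features).** We have $\|x_t\|_\infty\le1$, $\|\theta^*\|_\infty\le1$ and $u_t\in[0,1]$. The features are fixed in advance, or drawn independently of the noise and the seller's coins.

The noise need not be centered. The horizon $T\ge\max\{d,2\}$ is known. Prices may be any real numbers. If $N\ge0$, replacing a negative price by $0$ changes no answer and loses no revenue, so all results then hold with nonnegative prices.

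Set $L=\lceil C_0\log T\rceil$, where $C_0$ is a large constant depending only on $B$. We write $X\lesssim Y$ if $X\le CL^pY$, with $p$ absolute and $C$ depending only on $B$. We write $X\approx Y$ if both directions hold.

**Definitions of Key Quantities.**

**Definition 1 (Regret).** The regret is $\mathrm{Reg}=\mathbb E\sum_t\Delta(v_t,u_t)$. For fixed $F$, its minimax value under Assumption 2 is $\mathrm{Reg}^*_F(d,T)$. The minimax regret over $n$ rounds when $u_t$ is one unknown constant in $[0,1]$ is $r_F(n)$.

**Definition 2 (Learning cost).** For an interval $I=[a,b]\subseteq[0,1]$ with $a<b$ and a price $v$, let $s_0=S(v-a)$, $s_1=S(v-b)$ and $m=s_1-s_0$. Put
$$G(v,I)=\Delta(v,a)+\Delta(v,b)+\frac1{b-a}\int_a^b\Delta(v,u)\,du,\qquad \chi(v,I)=\frac{m^2}{s_1(1-s_0)},$$
with $\chi=0$ if $m=0$. The learning cost is
$$\boxed{\ \mathcal C_F(n)=\sup_{I}\ \inf_{v}\ \frac{G(v,I)}{\chi(v,I)+1/n}\ }$$

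Here $G$ measures the loss of $v$ when the seller knows only that $u\in I$. After about $1/(\chi+1/n)$ rounds at this price, she has either distinguished the endpoints or run out of time. Note that $m^2\le\chi\le m$, because $s_1(1-s_0)=m+s_0(1-s_1)$.

Our algorithms randomize prices with a standard Laplace variable $Z$, of density $e^{-|s|}/2$. Write $[v]=\max\{v,-L\}$. For an offset $z$ and a scale $\eta>0$, define
$$Q=\mathbb E\,S(z+\eta Z),\qquad \mu=\tfrac12\mathbb E\,e^{-|N-z|/\eta},\qquad \nu=Q(1-Q),$$
$$V=\mu^2/\nu,\qquad A(u)=\mathbb E\,\Delta([u+z+\eta Z],u).$$
We call $(z,\eta)$ a *probe*, $V$ its *information* and $A$ its *cost*. When needed, we display the offset as in $Q(z)$.

**Lemma 3 (Laplace smoothing).** We have
$$\mu=-\eta\,\partial_zQ=\mathbb E|S(z+\eta Z)-S(z)|,\qquad 0<\mu\le\min\{Q,1-Q\}\le2\nu.$$
Shifting $z$ by $s$ changes each of $Q$, $1-Q$, $\mu$ and $A(u)$ by a factor of at most $e^{|s|/\eta}$.

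*Proof.* For the display, condition on $N$ and use that the Laplace density at a point equals the smaller of its two tails there. The last claim holds because the logarithm of that density is 1-Lipschitz. ∎

## 4 Algorithms

Both algorithms use the following routine, with a parameter $n\in[1,T]$.

> **Probe$(\hat u,\eta)$.** Let $I\subseteq[0,1]$ be the interval of length $\min\{1,L\eta\}$ whose midpoint is nearest to $\hat u$. Return a $z$ that minimizes $\max_{u\in I}A(u)/(V+1/n)$ to within an additive $1$.

### 4.1 Pricing with Features Fixed in Advance

> **Algorithm 1: Layered Filter Pricing (LFP).** Set $n=T/d$ and $M=T^4$. For $j=0,\dots,\lceil\log_2T\rceil$, independently draw $\theta_j\sim\mathcal N(0,M^2I_d)$ and set $\Sigma_j=M^2I_d$.
>
> On seeing $x$, set the hint $\hat u=1/2$ and visit the layers in increasing order. At layer $j$, let $\sigma=\sqrt{x^\top\Sigma_jx}$ and $\eta=L\sigma$.
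>
> If $\eta\le2^{-j}$, set $\hat u=x^\top\theta_j$ and continue. Otherwise layer $j$ *serves* the round as follows, and the round ends.
> 1. Let $z=\mathrm{Probe}(\hat u,\eta)$. Post $[x^\top\theta_j+z+\eta Z]$ with a fresh $Z$, and observe $y$.
> 2. Set $Y=y$ with probability $1-\nu$. Otherwise draw $Y$ uniformly from $[0,1]$.
> 3. With $k=\frac{\mu}{128L\nu}$, $\rho=\frac{V}{128L^2}$ and $\gamma=\rho/8$, update
> $$\theta_j\leftarrow\theta_j+(kY-\bar D)\frac{\Sigma_jx}{\sigma},\qquad \Sigma_j\leftarrow\Sigma_j-\gamma\frac{\Sigma_jxx^\top\Sigma_j}{\sigma^2}.$$
>
> If no layer serves the round, post $J(\hat u-1/T)$.

**Translation Invariance.** The number $\bar D$ removes the bias of the update. Ignoring the price floor, the law of an answer depends on $\theta_j$ and $\theta^*$ only through their difference. The seller can therefore simulate the error without knowing $\theta^*$.

The *reference chain* of a layer starts at $\epsilon\sim\mathcal N(0,M^2I_d)$. It takes one step for each round that the layer serves, using that round's parameters. Let $\xi=x^\top\epsilon/\sigma$, and let $\bar\xi$ be the nearest point of $[-L,L]$. Draw $y=\mathbb 1\{N\ge z+\sigma\bar\xi+\eta Z\}$, form $Y$ as in step 2, and set
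$$D=kY-\rho(\xi-\bar\xi),\qquad \epsilon\leftarrow\epsilon+(D-\bar D)\,\Sigma_jx/\sigma.\tag{1}$$
Put $\tau=1/(2LT^7)$. The algorithm takes $\bar D$ to be the average of $D$ over $\lceil T^4/\tau^2\rceil$ fresh runs of this chain. These runs use the previously chosen values of $\bar D$ at earlier steps.

**Computational Efficiency.** LFP uses polynomially many arithmetic operations and calls to one-dimensional routines. The routines sample $F$, evaluate $Q$, $\mu$ and $J$, and solve Probe.

### 4.2 Pricing with Adaptive Features

> **Algorithm 2.** Set $n=T/d^2$, $\beta=L\sqrt d$, $\theta=0$ and $\Sigma=dI_d$. On seeing $x$, let $\hat u=x^\top\theta$, $\sigma=\sqrt{x^\top\Sigma x}$ and $\eta=\beta\sigma$.
>
> If $\eta\le1/T$, post $J(\hat u-1/T)$. Otherwise let $z=\mathrm{Probe}(\hat u,\eta)$ and post $[\hat u+z+\eta Z]$. With $k=\frac{\mu}{256\beta\nu}$, $\rho=\frac V{256\beta^2}$ and $\gamma=\rho/8$, add $k(y-Q)\Sigma x/\sigma$ to $\theta$ and update $\Sigma$ as in LFP.

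## 5 Regret Analysis

**Theorem 4 (Minimax regret).** Under Assumptions 1 and 2,
$$d+\mathrm{Reg}^*_F(d,T)\ \approx\ d\,\bigl(1+\mathcal C_F(T/d)\bigr)\ \approx\ d\,\bigl(1+r_F(\lfloor T/d\rfloor)\bigr).$$
LFP attains the upper bound.

### 5.1 Regret of LFP

Let $K=1+\mathcal C_F(n)$. The proof follows the chain
$$\mathrm{Reg}\ \lesssim\ 1+\mathbb E\sum_{t\text{ served}}A_t(u_t)\ \lesssim\ 1+K\,\mathbb E\sum_{t\text{ served}}\Bigl(V_t+\frac1n\Bigr)\ \lesssim\ Kd.\tag{2}$$
The middle inequality says that information can be bought at rate $K$ at every location and scale.

**Lemma 5 (Cost of information).** Let $n\in[1,T]$ and $\eta>0$, and let $I\subseteq[0,1]$ have length $\min\{1,L\eta\}$. Some offset $z$ satisfies $\max_{u\in I}A(u)\lesssim K(V+1/n)$.

The proof is in Appendix A.1. The last inequality in (2) comes from a determinant bound.

**Lemma 6 (Information budget).** The rounds served by any one layer satisfy $\sum_tV_t\lesssim d$.

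*Proof.* An update multiplies $\det\Sigma$ by $1-\gamma$ and adds $\frac{\gamma}{1-\gamma}xx^\top/\sigma^2$ to $\Sigma^{-1}$. In a served round, $\sigma\ge1/(2LT)$ and $\|x\|_2^2\le d$. Bounding the determinant through the trace gives
$$\sum_t\gamma_t\le\log\det(M^2\Sigma_{\rm final}^{-1})\le d\log(1+4M^2L^2T^3).$$
Finally, $V_t=1024L^2\gamma_t$. ∎

The first inequality in (2) needs the prediction error to be at most $L\sigma$, with no factor $\sqrt d$. The next lemma supplies this.

**Lemma 7 (Poincaré inequality).** Fix the parameters of a reference chain, with arbitrary constants $\bar D$. At every step, the current error $\epsilon$ and matrix $\Sigma$ satisfy
$$\operatorname{Var}\varphi(\epsilon)\le\mathbb E\bigl[\nabla\varphi(\epsilon)^\top\Sigma\,\nabla\varphi(\epsilon)\bigr]\quad\text{for every Lipschitz }\varphi.$$

The proof is in Appendix A.2. The uniform draw in step 2 lets us bound the effect of a binary jump by gradients along that jump.

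We combine Lemma 7 with a theorem of Gromov and Milman (1983); see also Bakry et al. (2014, Section 4.4). If a real random variable $X$ satisfies $\operatorname{Var}\varphi(X)\le\sigma^2\,\mathbb E\varphi'(X)^2$ for all Lipschitz $\varphi$, then, with absolute constants $c,C>0$,
$$\mathbb P(|X-\mathbb EX|>s\sigma)\le Ce^{-cs}\qquad(s\ge0).\tag{3}$$

**Lemma 8 (Confidence intervals).** Fix $j$. With probability $1-O(T^{-3})$, every round that reaches layer $j$ satisfies $|x_t^\top\theta_j-u_t|\le\max\{\eta,2^{-j}\}$.

*Proof.* Condition on the features. Give each layer its own coins and its own copy of every $N_t$, and let the customer use the copy of the serving layer. This preserves the law of the process, since the layer is selected before the noise is drawn.

A layer never reads data from later layers. The rounds reaching layer $j$, and their hints, therefore depend only on the randomness of earlier layers. Condition on that randomness and on the simulations of layer $j$. Its matrices, probes, served rounds and constants $\bar D$ are now deterministic, because none depends on $\theta_j$ or on its answers.

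Lemma 7 gives $\operatorname{Var}\xi\le1$, and hence $\operatorname{Var}D\le1$. By Chebyshev's inequality, all simulations satisfy $|\bar D-\mathbb ED|\le\tau$ with probability at least $1-T^{-3}$. Assume that they do. Since $\|\Sigma x/\sigma\|_2\le M$, the reference chain has
$$|x_t^\top\mathbb E\epsilon|\le\sqrt d\,T\tau M\le\frac1{2LT}.$$
By Lemma 7, (3) and a union bound, with probability $1-O(T^{-3})$ all rounds reaching the layer satisfy
$$|x_t^\top\epsilon|\le(L-1)\sigma+\frac1{2LT}\le\max\Bigl\{\eta,\frac1{2T}\Bigr\}.$$
As $2^{-j}>1/(2T)$, on this event $\bar\xi=\xi$ in every served round.

The true error $\theta_j-\theta^*$ starts from $\mathcal N(-\theta^*,M^2I_d)$. This law is within total variation $\sqrt d/M\le T^{-3}$ of the reference law. Couple the starting points, and drive both processes with the same noise and coins. With probability $1-O(T^{-3})$ every noise value is at least $-L$, so the price floor changes no answer. On all these events the two recursions coincide by induction. ∎

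*Proof of the upper bound in Theorem 4.* Suppose layer $j$ serves round $t$ and the bounds of Lemma 8 hold in that round. This event is determined before $Z$ is drawn.

The hint is within $2^{1-j}<2\eta$ of $u_t$, so the interval used by Probe contains $u_t$. Also $|x_t^\top\theta_j-u_t|\le\eta$. By Lemmas 3 and 5, the conditional expected loss is at most $eA_t(u_t)\lesssim K(V_t+1/n)$.

If no layer serves the round and Lemma 8 holds, then $u'=\hat u-1/T$ lies in $[u_t-2/T,u_t]$. Hence $g(J(u'),u_t)\ge R(u')\ge R(u_t)-2/T$.

Every loss is at most $R(1)+L$, so the failure events contribute $\lesssim1$. Lemma 6 and $T/n=d$ complete (2). ∎

### 5.2 Regret with Adaptive Features

**Theorem 9.** Let $T\ge d^2$, and allow $x_t$ to depend on the entire past. Algorithm 2 has $\mathrm{Reg}\lesssim d^2(1+\mathcal C_F(T/d^2))$.

The proof is in Appendix A.3. Since $\mathcal C_F$ is nondecreasing, adaptivity never changes the exponent of $T$.

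### 5.3 Lower Bound for Every Distribution

**Theorem 10.** Let $n=\lfloor T/d\rfloor$. For absolute constants $c,C>0$,
$$r_F(n)\ge\frac{c\,\mathcal C_F(n)}{\log^2(2n)}-C,\qquad \mathrm{Reg}^*_F(d,T)\ge d\Bigl(\frac{c\,\mathcal C_F(n)}{\log^2(2n)}-C\Bigr).$$
The second bound holds with i.i.d. features.

The proof, in Appendix A.4, shows that all points of a grid on $I$ remain plausible until enough information has been bought.

Since $\mathcal C_F(n)\le\mathcal C_F(T/d)\le2\,\mathcal C_F(n)$, this gives the first equivalence in Theorem 4. For the second, combine the bound on $r_F(n)$ with LFP for $d=1$, $x_t=1$ and horizon $n$. The case $n=1$ is trivial.

## 6 Rates for Specific Demand Curves

In this section and its proofs (Appendices A.5 and A.6), constants may depend on $F$.

**Theorem 11 (The range of rates).**

1. Every $F$ has $\mathcal C_F(n)=O(\sqrt n)$, and so $\mathrm{Reg}^*_F\lesssim\sqrt{dT}$.
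2. If $F$ has an atom, then $\mathcal C_F(n)=O(1)$, and so $\mathrm{Reg}^*_F\lesssim d$.
3. Fix $\alpha\in(0,1]$ and let $U$ be uniform on $[0,1]$. If $F$ is the equal mixture of the laws of $U$ and $5+U^{1/\alpha}$, then $d+\mathrm{Reg}^*_F\approx d\,(T/d)^{\alpha/(1+\alpha)}$.

The atom in part 2 may be far from every optimal price. For smooth noise, the regret depends only on the regularity of $R$. Define
$$\omega(\delta)=\sup\Bigl\{R(a)+R(b)-2R\bigl(\tfrac{a+b}2\bigr):[a,b]\subseteq[0,1],\ b-a\le\delta\Bigr\}.$$

**Theorem 12 (Smooth noise).** Suppose that $F$ has a Lipschitz density $f$ and that $\mathbb P(N>0)>0$.

1. We have $d+\mathrm{Reg}^*_F(d,T)\approx d+T\,\omega(\sqrt{d/T})$.
2. Regret $O\bigl((d+T\omega(\sqrt{d/T}))\log T\bigr)$ is attainable with positive prices, even against adaptive features.
3. If some $u\in(0,1)$ has two optimal prices, the rate in part 1 is $\sqrt{dT}$.
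4. If there is no such $u$ and $f$ is real-analytic, the rate is $d\,(T/d)^{i/(2i+1)}$ for some integer $i\ge0$.

For fixed $d$, smooth noise therefore allows polylogarithmic regret if and only if $\omega(\delta)\le\delta^2\operatorname{polylog}(1/\delta)$.

Under the assumptions of Xu and Wang (2021), $J$ is Lipschitz. Then so is $R'(u)=S(J(u)-u)$, and part 2 recovers their $O(d\log T)$ bound. Part 3 applies to an equal mixture of two narrow Gaussians centered at $0$ and $1/2$, where the seller switches from serving one segment to serving both. For analytic densities, the only possible exponents are $0,\frac13,\frac25,\frac37,\dots$ and $\frac12$.

## 7 Discussion

**Logarithmic Factors.** Theorem 4 does not distinguish $\log\log T$ from $\log T$. We have not optimized the powers of $L$ or the simulation cost.

**Scope of the Model.** If valuations can be negative and negative prices are forbidden, Theorems 10 and 12 still apply, but we do not claim the general upper bound. Our upper bounds cover features and parameters in Euclidean unit balls. The lower bound uses $\theta^*\in[0,1]^d$, so tightness in $d$ refers to Assumption 2.

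**Adaptive Features.** Theorems 9 and 10 leave a gap of at most a factor $d$. Theorem 12 closes it for smooth noise, and it remains open in general.

## 8 Conclusion

The regret of feature-based pricing with a known demand curve is determined by a one-dimensional tradeoff between lost revenue and information. Knowing the curve gives polylogarithmic regret exactly when $\mathcal C_F$ grows at most polylogarithmically. Otherwise the regret can have any exponent up to $1/2$.

# Appendix

## A Proofs

### A.1 Proof of Lemma 5

First suppose $\eta\ge1/L$. Since $\mathbb P(|N|<2B)>1/2$, some interval of length $1/L$ has mass at least $1/(10BL)$. Take $z$ in that interval. Then $V\ge4\mu^2\gtrsim1$, while $A\le R(1)+L\lesssim1$.

Now let $I=[a,b]$ have length $\delta=L\eta<1$. Raising a negative price to $-L$ cannot increase its loss, so we may ignore the floor.

**Step 1: a bounded price.** Choose $v$ with $G\le K(\chi+1/n)$. If $|v|>L+1$, Assumption 1 gives $\chi\le m\le1/T$ and $g(v,u)\le1/T$ on $I$. In that case $G(0,I)\le G(v,I)+3/T\le5K/n$, and we replace $v$ by $0$. We may therefore assume
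$$|v|\le L+1,\qquad G\le5K(\chi+1/n).$$

**Step 2: revenue inequalities.** Write $\Delta_a=\Delta(v,a)$ and $\Delta_b=\Delta(v,b)$. Using the offset $v-a$ at $u$, and the offset $v-b$ at $a$, gives
$$R(u)\ge R(a)-\Delta_a+(u-a)s_0,\qquad R(a)\ge R(b)-\Delta_b-\delta s_1.$$
Together with convexity, these imply
$$-\Delta_a\le R(u)-R(a)-(u-a)s_0\le\delta m+\Delta_b\qquad(u\in I).\tag{4}$$
This holds for every price $v$. Since $vm=R(b)-R(a)+\Delta_a-\Delta_b$, we also get
$$\delta s_0-\Delta_b\le vm\le\delta s_1+\Delta_a,\qquad\text{so}\qquad|v|m\le\delta s_1+G.\tag{5}$$
The left inequality gives $\delta s_1\le(|v|+1)m+\Delta_b$. If $m>0$, multiplying by $m/s_1$ yields $\delta m\le(|v|+1)\chi+\Delta_b$. Thus in all cases
$$\Lambda:=G+\delta m\lesssim K(\chi+1/n).$$

**Step 3: the central probe.** Let $W=[v-b,v-a]$, with midpoint $z_0$. For $u,u'\in I$, (4) gives
$$\Delta(u+v-u',u)=\Delta(v,u')+R(u)-R(u')-(u-u')S(v-u')\le\Delta(v,u')+2\Lambda.$$
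The offset $z_0+\eta Z$ has density at most $L/(2\delta)$ and lies in $W$ unless $|Z|>L/2$. That exception contributes at most $1/T$ to the cost, because $\Delta(v',u)\le R(1)+|v'|$ for every $v'$. So the probe at $z_0$ has
$$\max_{u\in I}A(u)\le\tfrac32L\Lambda+1/T\lesssim K(\chi+1/n).\tag{6}$$
This proves the lemma if $\chi\le1/n$. From now on $\chi>1/n$, so $m>0$ and $\Lambda\lesssim K\chi$.

**Step 4: mass gives information.** Suppose $z\in W$ has $\mu\gtrsim m$. Lemma 3 gives $Q\le s_1+\mu$ and $1-Q\le1-s_0+\mu$. Since $s_1+(1-s_0)\ge1$,
$$\nu\le\min\{s_1,1-s_0\}+\mu\le2s_1(1-s_0)+\mu.$$
Using $m/\chi\ge1$, we conclude that
$$\frac\mu V=\frac\nu\mu\lesssim\frac m\chi,\qquad\text{and hence}\qquad V\gtrsim\chi.\tag{7}$$

**Step 5: two cases.**

*Case 1: $\delta s_1\ge4L^2\Lambda$.* Then $s_0\ge s_1/2$, and (5) gives $|v|m\le2\delta s_1$. The average of $\Delta(v,\cdot)$ on $I$ is at most $\Lambda$. So there is $u'\in I$ with $z'=v-u'\in[z_0-\eta,z_0]$ and $\Delta(v,u')\le L\Lambda$. From $R(u')\ge(v+\eta)S(z'+\eta)$ we obtain
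$$v\bigl(S(z')-S(z'+\eta)\bigr)\ge\eta s_0-L\Lambda\ge\eta s_1/4.$$
Thus $[z',z'+\eta)$ has mass at least $m/(8L)$, and $\mu(z_0)\ge m/(16eL)$. By (6) and (7), the offset $z_0$ works.

*Case 2: $\delta s_1<4L^2\Lambda$.* By (5), $\delta s_1+|v|m\lesssim K\chi$. Split $[v-b,v-a)$ into $L$ half-open intervals of length $\eta$. Let $z$ be the left endpoint of one with mass at least $m/L$. Then $\mu\ge m/(2eL)$, so (7) applies.

For $u\in I$, we have $R(u)\le vs_1+\Delta_b$ and $|u+z-v|\le\delta$. Hence
$$\Delta(u+z+\eta Z,u)\le\Delta_b+|v|\,|s_1-S(z+\eta Z)|+(\delta+\eta|Z|)\,S(z+\eta Z).$$
Take expectations, using Lemma 3 and splitting at $|Z|=L$:
$$A(u)\le G+|v|(m+\mu)+2\delta(s_1+\mu)+1/T.$$
By (7), $(|v|+2\delta)\mu\lesssim(|v|+2\delta)(m/\chi)V\lesssim KV$. The remaining terms are $\lesssim K\chi\lesssim KV$. ∎

### A.2 Proof of Lemma 7

At the start, the claim is the Gaussian Poincaré inequality. Suppose it holds before a step. Apply $\Sigma^{-1/2}$ and a rotation, so that $\Sigma=I_d$ and $\xi$ is the first coordinate of $\epsilon$. The new matrix is $\operatorname{diag}(1-\gamma,1,\dots,1)$. By (1), the new error is $\Phi_Y(\epsilon)$, where
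$$\Phi_s(\epsilon)=\epsilon+\bigl(ks-\rho(\xi-\bar\xi)-\bar D\bigr)\mathbf e_1.$$
Each $\Phi_s$ is a bi-Lipschitz bijection. The conditional law of $Y$ is dominated by Lebesgue measure plus atoms at $0$ and $1$. So the law of the error stays absolutely continuous. By mollification, it suffices to treat $\varphi\in C^1$ with bounded gradient.

Fix $\epsilon$, and put
$$P(\epsilon)=\mathbb E[\varphi(\Phi_Y(\epsilon))\mid\epsilon],\qquad h(s)=(\partial_1\varphi)(\Phi_s(\epsilon)).$$
Let $h_0$ and $h_1^2$ be the conditional mean and variance of $h(Y)$, with $h_1\ge0$. Because $Y$ is uniform with probability $\nu$,
$$\int_0^1(h(s)-h_0)^2\,ds\le h_1^2/\nu.\tag{8}$$

**The gradient of $P$.** For $|\xi|<L$, the probability $Q(z+\sigma\xi)$ has derivative $-\mu(z+\sigma\xi)/L$ in $\xi$. Also $\varphi(\Phi_1)-\varphi(\Phi_0)=k\int_0^1h$. Therefore
$$\partial_1P=h_0-r\int_0^1h,\qquad r=(1-\nu)\,k\,\mu(z+\sigma\xi)/L.$$
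By Lemma 3, $\nu\le1/4$ and $\rho=k\mu/L$, we have $r\in[\rho/4,3\rho]$. For $|\xi|>L$ we have $\partial_1P=(1-\rho)h_0$, and we set $r=\rho$.

In both cases $r\le\nu/10$, since $V\le4\nu$. By (8) and Cauchy–Schwarz,
$$(\partial_1P)^2\le\Bigl((1-r)|h_0|+\frac{rh_1}{\sqrt\nu}\Bigr)^2\le\Bigl((1-r)^2+\frac{2r^2}\nu\Bigr)\Bigl(h_0^2+\frac{h_1^2}2\Bigr)\le\Bigl(1-\frac\rho4\Bigr)h_0^2+\frac{h_1^2}2.\tag{9}$$
For $i\ge2$, Jensen's inequality gives $(\partial_iP)^2\le\mathbb E[(\partial_i\varphi)(\Phi_Y)^2\mid\epsilon]$. In particular, the continuous function $P$ is Lipschitz.

**The conditional variance.** Let $y_0=\mathbb 1\{Q(z)\ge1/2\}$. Lemma 3 gives $\mathbb P(Y\ne y_0\mid\epsilon)\le\nu+2e\nu\le7\nu$. For every $s\in[0,1]$, we have $|\varphi(\Phi_s)-\varphi(\Phi_{y_0})|^2\le k^2\int_0^1h^2$. Using (8), $k^2\nu=\rho/128$ and $k\le1/64$,
$$\operatorname{Var}(\varphi(\Phi_Y)\mid\epsilon)\le14k^2(\nu h_0^2+h_1^2)\le\frac\rho8h_0^2+\frac{h_1^2}4.\tag{10}$$

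The right sides of (9) and (10) add up to at most $(1-\gamma)(h_0^2+h_1^2)=(1-\gamma)\,\mathbb E[h(Y)^2\mid\epsilon]$. The law of total variance and the induction hypothesis for $P$ now give
$$\operatorname{Var}\varphi(\Phi_Y)\le\mathbb E\bigl[\|\nabla P\|_2^2+\operatorname{Var}(\varphi(\Phi_Y)\mid\epsilon)\bigr]\le\mathbb E\Bigl[(1-\gamma)(\partial_1\varphi)^2+\sum_{i\ge2}(\partial_i\varphi)^2\Bigr],$$
with the derivatives evaluated at the new error. ∎

### A.3 Proof of Theorem 9

Let $\epsilon=\theta-\theta^*$ and $\Psi=\epsilon^\top\Sigma^{-1}\epsilon$. Initially $\Psi\le1$. While $\Psi\le\beta^2$, the variable $\xi=x^\top\epsilon/\sigma$ satisfies $|\xi|\le\beta$, which means $|\hat u-u_t|\le\eta$.

With $X=y-Q$, an update changes $\Psi$ by
$$H=\frac{\gamma\xi^2+2k\xi X+k^2X^2}{1-\gamma}.$$
Conditionally on the past and on $x$, Lemma 3 gives $\mathbb E[k\xi X]\le-\rho\xi^2/e$ and $\mathbb EX^2\le\nu+e\mu\le7\nu$. Moreover $k^2\nu=\rho/256$, $k\beta\le1/128$ and $\gamma\beta^2\le1/2048$. Substituting these bounds gives
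$$|H|\le1,\qquad \mathbb EH\le-\tfrac12\rho\xi^2+\tfrac12\rho,\qquad \mathbb EH^2\le\tfrac12\rho\xi^2+\tfrac12\rho.$$
Hence $\mathbb Ee^H\le1+\mathbb EH+\mathbb EH^2\le e^\rho$. So $\exp(\Psi-\sum\rho)$, stopped when $\Psi$ first exceeds $\beta^2$, is a supermartingale.

As in Lemma 6, $\sum\rho\le8d\log(1+d\beta^2T^3)$. For large $C_0$, this implies $1+\sum\rho+3\log T\le\beta^2$. By Ville's inequality, $\Psi\le\beta^2$ throughout with probability at least $1-T^{-3}$.

Finally, $\sum V_t=256\beta^2\sum\rho\lesssim d^2$. The argument of Section 5.1 gives $\mathrm{Reg}\lesssim K(d^2+T/n)=2Kd^2$. ∎

### A.4 Proof of Theorem 10

Fix $I=[a,b]$ and let $\kappa=\inf_vG(v,I)/(\chi(v,I)+1/n)$. We first consider $n$ rounds without features.

**The prior.** Let $u^i=a+i(b-a)/n$ for $0\le i\le n$. The prior $\pi$ gives mass $1/4$ to each endpoint and spreads the other half uniformly over the grid.

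For $u\in[u^i,u^{i+1}]$, we have $\Delta(v,u)\le\Delta(v,u^i)+1/n$ if $v\ge0$, and $\Delta(v,u)\le\Delta(v,u^{i+1})$ if $v<0$. Consequently
$$4\int\Delta(v,u)\,\pi(du)\ge G(v,I)-\frac1n\ge\kappa\Bigl(\chi(v,I)+\frac1n\Bigr)-\frac1n.\tag{11}$$

**A comparison law.** Fix an algorithm. Under $\bar{\mathbb P}$, let each price be accepted with probability $\bar s=(s_0+s_1)/2$. Write the likelihood ratio of answer $t$ under $u^i$, relative to $\bar{\mathbb P}$, as $1+X_{it}$.

Then $X_{it}$ has conditional mean zero. Also $|X_{it}|\le X_t^*$, where $X_t^*$ is $m/2$ divided by the conditional $\bar{\mathbb P}$-probability of the observed answer. The conditional second moment of $X^*_t$ is zero if $m=0$, and otherwise equals
$$\frac{m^2}{4\bar s(1-\bar s)}\le\chi_t:=\chi(v_t,I).$$

Let $\lambda=\log(8(n+1))$. Let $t^*$ be the first $t$ with $\sum_{s\le t}\chi_s>1/(16\lambda^2)$, or $n$ if there is none. Whether $t<t^*$ is known before answer $t$. By Markov's inequality, the event
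$$\mathcal E=\Bigl\{\sum_{t<t^*}(X_t^*)^2\le\lambda^{-2}\Bigr\}$$
has probability at least $15/16$.

Since $e^{-w}\le1-w+w^2$ for $|w|\le1$, and the right side is always positive, the products
$$\prod_{s\le t,\ s<t^*}e^{-\lambda X_{is}-\lambda^2\chi_s}\,\mathbb 1\{X_s^*\le1/\lambda\}$$
form a supermartingale for each $i$. Apply Ville's inequality and a union bound over $i$. The probability that $\mathcal E$ holds and some partial sum $\sum_{s\le t}X_{is}$ with $t<t^*$ is below $-1$ is at most $(n+1)e^{1/16-\lambda}<1/4$.

Now use $\log(1+w)\ge w-w^2$ for $|w|\le1/2$. With probability at least $1/2$, for all $i$ and all $t\le t^*$, the likelihood ratio of the first $t-1$ answers is at least $e^{-2}$.

On every path, $\sum_{t\le t^*}(\chi_t+1/n)\ge1/(16\lambda^2)$. Losses are nonnegative, so changing measure and applying (11) shows that the Bayes regret is at least
$$\frac{e^{-2}}8\Bigl(\frac{\kappa}{16\lambda^2}-1\Bigr)_+.\tag{12}$$
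Taking the supremum over $I$ proves the bound on $r_F(n)$.

**Adding features.** Draw the coordinates of $\theta^*$ independently from $\pi$. Draw each $x_t$ uniformly from the standard basis. A given coordinate appears at least $n$ times with probability at least $1/2$, because a binomial median is at least the floor of the mean.

Condition on the features and on the other coordinates. The algorithm's behavior on the first $n$ appearances is then a randomized algorithm without features, so (12) applies. Summing over the coordinates finishes the proof. ∎

### A.5 Proof of Theorem 11

*Part 1.* Take $v=J(b)$. Then $\Delta(v,b)=0$ and $\Delta(v,u)\le vm$ on $I$, so $G\le2vm$. If $m>0$, then $\chi+1/n\ge2m/\sqrt{s_1n}$. The ratio is thus at most $\sqrt{v^2s_1n}$, and $v^2s_1\le\mathbb E(1+|N|)^2$.

*Part 2.* Let the atom be at $w$, with mass $q$. The price $v=b+w$ has $m\ge q$, so $\chi\ge q^2$. It also has $G\le3(R(1)+1+|w|)$.

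*Part 3.* Direct calculation gives $R(u)=(u+5)/2$ on $[0,1]$. An offset $w\in[1,5]$ loses $(5-w)/2$. An offset $5+t$ with $t\in[0,1]$ loses between $2t^\alpha$ and $4t^\alpha$. All other offsets lose at least $1/2$.

Let $\delta=b-a$. The price $a+5$ has $G\le\delta$. The price $b+5$ has $G\le8\delta^\alpha$ and $\chi\ge\delta^{2\alpha}/4$. Hence
$$\mathcal C_F(n)\le\sup_\delta\min\{n\delta,32\delta^{-\alpha}\}=O(n^{\alpha/(1+\alpha)}).$$

Conversely, take $\delta=\frac14n^{-1/(1+\alpha)}$ and any $v$. One endpoint has an offset at distance at least $\delta/2$ from $5$, so $G\ge\delta/4$. We claim also that $\chi\le C\delta^\alpha G$. Put $t=v-a-5$.

- If $-3\le t\le0$, then $\chi=0$.
- If $0<t\le1/2$, then $G\ge2t^\alpha$ and $\chi\le Cm^2\le C\min\{t,\delta\}^{2\alpha}$.
- Otherwise $G\ge1/2$ and $\chi\le m\le C\delta$.

This proves the claim. Therefore $G\ge c\,\delta^{-\alpha}(\chi+1/n)$, which is the matching lower bound. All three regret statements now follow from Theorem 4. ∎

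### A.6 Proof of Theorem 12

For $u\in[0,1]$, any optimal price $v$ satisfies $v\ge R(u)\ge R(0)>0$ and $vR(u)\le\mathbb E(1+|N|)^2$. So $v$ is bounded, and the first-order condition gives
$$f(v-u)=S(v-u)/v=R(u)/v^2\ge c.\tag{13}$$

*Part 1.* By Theorem 4, it suffices to show that $1+\mathcal C_F(n)$ and $1+n\omega(n^{-1/2})$ agree up to constants.

If $f$ is $\ell$-Lipschitz, integrating on either side of a point gives $f^2\le2\ell\min\{S,1-S\}$. By the mean value theorem, every price has $m\le C\delta$ and $\chi\le4\ell\delta^2$ on an interval of length $\delta$. Inequality (4) gives
$$R(a)+R(b)-2R\bigl(\tfrac{a+b}2\bigr)\le2G+C\delta^2.$$
Taking all intervals with $\delta\le n^{-1/2}$ proves the lower bound.

For the upper bound, use the optimal price at the midpoint of $I$. By (13) and the Lipschitz property, $\chi\ge m^2\ge c\delta^2$. On $I$, the function $g(v,\cdot)$ is within $C\delta^2$ of an affine function that equals $R$ at the midpoint. Convexity of $R$ then gives $G\le2\omega(\delta)+C\delta^2$.

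A second difference with step $jh$ is a sum of $j^2$ second differences with step $h$. Hence $\omega(\delta)\le\lceil\delta\sqrt n\rceil^2\omega(n^{-1/2})$, and the upper bound follows.

*Part 2.* We follow the Newton-step pricing of Xu and Wang (2021), with the residual update of Kakade et al. (2011) and Foster and Rakhlin (2020). Let $h=\sqrt{d/T}$. We may assume $h$ is below a small constant, since otherwise $T=O(d)$.

Start with $\theta=0$ and $H=I_d$. In each round, project $\theta$ in the $H$-norm onto $\{0\le x^\top\theta\le1\}$. Let $\hat u=x^\top\theta$, let $\bar u$ be the nearest point of $[h,1-h]$, and post $v=J(\bar u)>0$. By (13), $f$ is bounded below near $v-\hat u$. So for some $c_0>0$ and all $u\in[0,1]$,
$$\bigl(S(v-u)-S(v-\hat u)\bigr)(u-\hat u)\ge c_0(u-\hat u)^2.$$
Add $xx^\top$ to $H$, and then add $H^{-1}x\,(y-S(v-\hat u))/c_0$ to $\theta$. Expanding the square shows that $\|\theta-\theta^*\|_H^2$ changes in conditional expectation by at most $-(u_t-\hat u)^2+x^\top H^{-1}x/c_0^2$. Since $\sum_tx^\top H^{-1}x\le d\log(1+T)$, we get $\mathbb E\sum_t(u_t-\hat u_t)^2=O(d\log T)$.

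By (13) and Taylor's theorem, $\Delta(v,u)\le E(u)+C(u-\bar u)^2$, where
$$E(u)=R(u)-R(\bar u)-S(v-\bar u)(u-\bar u)\ge0.$$
Go from $\bar u$ to $u$ in $j=\lceil2|u-\bar u|/h\rceil$ equal steps. The first increment of $E$ is at most $\omega(h)$, since a step in the opposite direction stays in $[0,1]$ and $E\ge0$. Each later increment exceeds the previous one by at most $\omega(h)$. Thus $E(u)\le j^2\omega(h)$, and
$$\Delta(v,u_t)\le C\bigl(1+(u_t-\hat u)^2/h^2\bigr)\bigl(\omega(h)+h^2\bigr).$$
Summing over $t$ proves the claim.

*Part 3.* For each optimal $v$, the number $S(v-u)=R(u)/v$ is a subgradient of $R$ at $u$. Two optimal prices therefore give a kink. As $R$ is Lipschitz, $\omega(\delta)=\Theta(\delta)$.

*Part 4.* By uniqueness and boundedness, $w(u)=J(u)-u$ is continuous on $(0,1)$, and $R'(u)=S(w(u))$. Let $\psi(w)=w-S(w)/f(w)$. Condition (13) says that $\psi(w(u))=-u$. So $w$ is injective, hence monotone, and it extends continuously to $[0,1]$. The extended values are still optimal offsets. By (13), $\psi$ is analytic near the image of $w$.

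At each point $w_0=w(u_0)$, the function $\psi-\psi(w_0)$ vanishes to a finite order. The order is odd, because the revenue derivative $-f(w)(\psi(w)+u_0)$ changes sign at a maximum. It exceeds $1$ at only finitely many points. Let $p=2i+1$ be the largest order.

On the image, $\psi$ is monotone and $|\psi(w)-\psi(w')|\ge c|w-w'|^p$. So $R'$ is Hölder of order $1/p$, and $\omega(\delta)=O(\delta^{1+1/p})$. At a point of order $p$, we have $|R'(u)-R'(u_0)|\sim c|u-u_0|^{1/p}$. An interval of length $\delta$ with endpoint $u_0$ then gives the matching lower bound on $\omega(\delta)$. Part 1 yields the exponent $(p-1)/(2p)=i/(2i+1)$. ∎
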